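# Exponential Quantum Query Speedup for Feedback Control of Weakly Disordered Mass–Spring Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for large-scale control are usually compared with particular classical solvers. For plants that are coupled locally in space, their advantage is commonly expected to be at most polynomial. In this paper, we prove an exponential advantage, in the oracle model, for designing a feedback controller for a two- or three-dimensional mechanical system.

The plant is a periodic $D$-dimensional lattice of $n$ masses with damping time $\tau$ and a fixed number of efficiently preparable actuator and sensor patterns. Its spring constants are given by an oracle and lie within $\delta$ of their nominal values. Our quantum algorithm outputs a classical $\varepsilon$-optimal linear-quadratic-Gaussian controller at cost $(1+\delta\tau)\,\mathrm{poly}(1/\varepsilon,\log n\tau)$.

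For $D\ge2$, side length $\tau$ and sinusoidal patterns, we prove unconditional lower bounds. At $\delta=1/\tau$ and a small constant $\varepsilon$, the quantum cost is polylogarithmic in $n$, while every classical algorithm needs $\widetilde\Omega(n^{(D-1)/(2D)})$ queries. At $\delta=\tau^{-1/2}$, for any $\alpha>0$ and a suitable inverse-polylogarithmic $\varepsilon$, the quantum cost is $\widetilde O(n^{1/(2D)})$, while every classical algorithm needs $\Omega(n^{1-\alpha})$ queries. In three dimensions the second separation approaches a sixth power.

## 1 Introduction

A large flexible structure has many degrees of freedom, yet it is controlled through a few actuators and sensors. Controller design is therefore a natural target for quantum computers: the model is huge and the answer is small.

Clayton, Leng, Yang, Qiao, Lin and Wu [1] sought an end-to-end, super-quadratic quantum speedup for linear control, with a mass–spring–damper system as their benchmark. Their algorithm for the linear-quadratic regulator (LQR) has cost nearly linear in the state dimension, up to conditioning factors, and they compare it with cubic-time classical solvers. This leaves open whether the advantage holds against *every* classical algorithm, and how large it can be for a plant that lives in physical space.

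Two obstacles stand in the way. First, a full state-feedback gain is as long as the state, so writing it down already takes linear time. We avoid this by studying output feedback. Second, signals in a lattice travel at bounded speed. If vibrations die out in time $\tau$, a classical algorithm only needs to inspect about $\tau^D$ sites. Against a quantum simulation of cost $\tau$, this allows only a polynomial speedup.

The second obstacle disappears when the quantum cost is much smaller than $\tau$. A perfect lattice can be fast-forwarded with the quantum Fourier transform, and imperfections of size $\delta$ then cost only about $\delta\tau$. One might expect such weak imperfections to be classically easy too. Our main results show that they are not. Imperfections of size $1/\tau$ already force polynomially many classical queries. Imperfections of size $\tau^{-1/2}$ force nearly the full $\tau^D$.

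**Notation.** Constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on the integers $D,m,k$ introduced below. A tilde hides factors polynomial in $\log(n\tau/\varepsilon)$, and nothing else. We write $\|\cdot\|$ for the Euclidean or spectral norm and $e_x$ for a standard basis vector.

### 1.1 Problem Formulation

Let $L\ge4$ be a power of two, $\Lambda=(\mathbb Z/L\mathbb Z)^D$ and $n=L^D$. Each site carries a unit mass with a scalar displacement. Springs join it to its nearest neighbors and to the ground. The stiffness matrix is

$$H=\sum_{x\sim x'}\kappa_{xx'}(e_x-e_{x'})(e_x-e_{x'})^\top+\sum_x\kappa_xe_xe_x^\top .$$

**Definition 1.** The *perfect lattice* $H_0$ has $\kappa_{xx'}=1$ and $\kappa_x=2$. A lattice has *disorder at most* $\delta\in(0,1]$ if each spring constant is within $\delta$ of that value.

In particular, $I\preceq H\preceq(8D+3)I$. Fix a damping time $\tau\ge2$ and put $\gamma=1/\tau$. The plant is

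$$\ddot q+2\gamma\dot q+Hq=2\gamma(B_1w+B_2u),\qquad y=C_2^\top\dot q+v. \tag{1}$$

Here $u$ is the control, $y$ is the measurement, and $w,v$ are independent unit white noises. A *controller* is a proper real-rational map $u=Ky$. If it stabilizes (1), its linear-quadratic-Gaussian (LQG) cost is

$$J(K)=\tau\lim_{t\to\infty}\mathbb E\left[\|C_1^\top\dot q(t)\|^2+\|u(t)\|^2\right]. \tag{2}$$

Each of $B_1,B_2,C_1,C_2$ has at most $m$ columns. These are real unit vectors, which we call *patterns*. The scaling gives cost $1$ to a single uncontrolled mode that is both disturbed and penalized. Let $J^*$ be the optimal cost.

**Assumption 1 (Access model).** An oracle returns any requested spring constant as a binary number of polylogarithmic length. Quantum algorithms may query it in superposition. The patterns are known, and each has a state-preparation circuit of polylogarithmic size.

This oracle is the lattice form of the sparse-access model in [1]. In our lower bounds only its calls are counted, and all other computation is free.

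**Problem 1.** Given $\varepsilon\in(0,1)$ and a lattice with disorder at most $\delta$, output with probability at least $2/3$ a classical description of a stabilizing controller $K$ with $J(K)\le J^*+\varepsilon$.

### 1.2 Main Contributions

**Theorem 1 (Quantum synthesis).** Under Assumption 1, Problem 1 can be solved with $\widetilde O\big((1+\delta\tau)\varepsilon^{-4.5}\big)$ quantum queries and gates, followed by one classical LQG design for a model of order $O(\varepsilon^{-3})$. The controller has order $O(\varepsilon^{-3})$.

The next two theorems are our main results. Their hard instances have $m=1$ and sinusoidal patterns of period four, and only the ground springs are disordered.

**Theorem 2 (Exponential separation).** For every $D\ge2$ there is a constant $\varepsilon_0>0$ with the following property. Let $L=\tau$ be large and $\tau^{-1}\le\delta\le\tau^{-1/2}/\log^2\tau$. Every randomized classical algorithm for Problem 1 with $\varepsilon=\varepsilon_0$ makes

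$$\Omega\left((\delta\tau)^2\,\tau^{(D-1)/2}/\log\tau\right)$$

queries. Every quantum algorithm makes $\Omega(\delta\tau)$ queries.

**Theorem 3 (Near-maximal classical complexity).** Fix integers $D,k\ge2$. Let $L=\tau$ be large, $\delta\ge\tau^{-1/2}$ and $\varepsilon=(\log\tau)^{-4(k+1)(k+2)}$. Every randomized classical algorithm for Problem 1 makes

$$\widetilde\Omega\left(\tau^{D-(D-1)/k}\right)$$

queries. Conversely, $\widetilde O(\tau^D\varepsilon^{-3})$ classical queries suffice for all $L,\tau,\delta,\varepsilon$.

| Disorder $\delta$ | Quantum cost | Classical queries | Speedup for $D=3$ |
|---|---|---|---|
| $1/\tau$ | $\mathrm{polylog}\,\tau$ | $\widetilde\Omega(\tau^{(D-1)/2})$ | exponential |
| $\tau^{-1/2}$ | $\widetilde\Theta(\tau^{1/2})$ | $\Omega(\tau^{D-\alpha})$ and $\widetilde O(\tau^D)$ | nearly sixth power |
| any constant | $\widetilde O(\tau)$ | $\Omega(\tau^{D-\alpha})$ and $\widetilde O(\tau^D)$ | at least nearly cubic |

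*Table 1: Cost of Problem 1 for $D\ge2$ and $n=\tau^D$. In the first row $\varepsilon$ is constant. In the others $\alpha>0$ is arbitrary and $1/\varepsilon$ is a power of $\log\tau$ that depends on $\alpha$.*

The hard lattices behave like holograms. One pattern of imperfections scatters a plane wave into a random wave, the next scatters that into another random wave, and the last restores the plane wave. Any near-optimal controller reveals whether this happens. Because the constant-frequency surface of the lattice is curved, the evidence can be spread over many distant pairs of sites, each very weakly correlated.

## 2 Related Work

**Quantum linear-quadratic control.** After [1], Wang et al. [2] gave near-optimal algorithms that block-encode Riccati solutions, together with BQP-hardness for circuit-generated instances. Serry and Liu [3] showed that succinct LQR value problems are BQP-complete. Huang et al. [4] treated finite-horizon LQR. Our results differ in three ways: the output is a complete classical controller, the plant is a nearest-neighbor lattice of fixed dimension, and the separations need no complexity assumption.

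**Oscillators and geometric locality.** Babbush et al. [5] proved an exponential speedup for oscillators on graphs that are not geometrically local. Sakamoto and Fujii [6] dequantized short-time local dynamics. Schade et al. [7] used Lieb–Robinson-type bounds to argue against exponential advantages for local couplings, and they report quartic speedups in three dimensions. Jennings et al. [8] study quartic advantage for elastic media. Locality makes the classical cost polynomial in the evolution time, and our results agree with this. The separation arises because the quantum cost can be polylogarithmic in that time.

**Forrelation.** Our lower bounds build on the Forrelation problem of Aaronson and Ambainis [9]. The proof of Theorem 2 follows the second-level argument of Raz and Tal [10]. The distribution in Theorem 3 adapts those of Tal [11] and of Bansal and Sinha [12], and the use of Gaussian integration by parts comes from [12]. Those works, and that of Sherstov, Storozhenko and Wu [13], link consecutive stages by an orthogonal matrix. A lattice transmits only a small fraction of its modes at a given frequency, so our link matrix is far from orthogonal. Lemma 11 handles this by integrating by parts in one direction only.

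**Other ingredients.** Theorem 1 combines known ideas: interaction-picture simulation [14], spectral sampling by phase estimation [15], and robust design from an estimated model, as in [16]. The classical upper bound uses the sampling method of [17] and [6]. The comparison of scattering orders in Lemma 10 is a simple instance of the dominance of ladder diagrams in weak disorder [18].

## 3 Preliminaries

### 3.1 Transfer Functions and Stabilizing Controllers

A mode of stiffness $\lambda\in[1,8D+3]$ has transfer function and impulse response

$$g_\lambda(s)=\frac{2\gamma s}{s^2+2\gamma s+\lambda},\qquad g_\lambda[t]=2\gamma e^{-\gamma t}\left(\cos\nu t-\frac\gamma\nu\sin\nu t\right),$$

where $\nu=\sqrt{\lambda-\gamma^2}$. The plant is described by the block matrix $G$ with $G_{ij}=C_i^\top g_HB_j$.

For a stable, strictly proper $F$ with impulse response $F[t]$, put

$$\|F\|_2^2=\tau\int_0^\infty\|F[t]\|_{\mathrm F}^2\,dt,\qquad \|F\|_*^2=\tau\int_0^\infty e^{\gamma t}\|F[t]\|_{\mathrm F}^2\,dt,$$

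and $\|F\|_\infty=\sup_\omega\|F(i\omega)\|$. The Hilbert norm $\|F\|_*$ bounds $\|F\|_2$ and, by Cauchy–Schwarz, $\|F\|_\infty$. Direct calculation gives

$$\|g_\lambda\|_2=\|g_\lambda\|_\infty=1,\qquad |g_\lambda[t]|\le3\gamma e^{-\gamma t},\qquad \|g_\lambda-g_{\lambda'}\|_*\lesssim\tau|\lambda-\lambda'|. \tag{3}$$

We call a strictly proper real-rational matrix *tame* if every entry of its impulse response is at most $3\gamma e^{-\gamma t}$ in absolute value. The plant $G$ is tame.

We use standard facts from [19]. Since the plant is stable, $K$ stabilizes it exactly when the Youla parameter $Q=K(I-G_{22}K)^{-1}$ is stable. In that case $J(K)=\|\mathcal T(G,Q)\|_2^2$, where

$$\mathcal T(G,Q)=\begin{pmatrix}G_{11}&0\\0&0\end{pmatrix}+\begin{pmatrix}G_{12}\\I\end{pmatrix}Q\begin{pmatrix}G_{21}&I\end{pmatrix}. \tag{4}$$

For a stable model of order $r$, the minimizing $Q$ has order at most $2r$ and is obtained from two Riccati equations of order $r$.

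### 3.2 Quantum Simulation Near a Perfect Lattice

**Lemma 4.** The controlled evolution $e^{-iHt}$ can be implemented to error $\eta$ with $(1+\delta t)\,\mathrm{polylog}(n(1+t)/\eta)$ queries, and with a gate count larger by a polylogarithmic factor.

*Proof.* The quantum Fourier transform diagonalizes $H_0$, so $e^{-iH_0t}$ costs polylogarithmically many gates. The matrix $H-H_0$ is $(2D+1)$-sparse with entries $O(\delta)$. It therefore has a block-encoding with normalization $O(\delta)$ that uses $O(1)$ queries [20, Lemma 48].

The algorithm of Low and Wiebe [14] simulates $A+B$ for time $t$, given a block-encoding of $B$ with normalization $a$. It uses that encoding and evolution under $A$ at most $(1+at)\,\mathrm{polylog}((2+(\|A\|+a)t)/\eta)$ times. Apply it with $A=H_0$. ∎

### 3.3 Fourier Growth of Classical Algorithms

We identify a function on $\{\pm1\}^N$ with its multilinear extension.

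**Lemma 5.** Let $f(z)$ be the expected output of a randomized algorithm that makes $T$ queries to $z\in\{\pm1\}^N$ and outputs a point of the complex unit disc. For $N\ge2$ and all $p\in[-\frac12,\frac12]^N$,

$$\sum_{|S|=k}|\partial_Sf(p)|\lesssim(T\log N)^{k/2}.$$

*Proof.* For a Boolean decision tree of depth $T$, the sum at $p=0$ is at most $c^k\binom Tk^{1/2}(1+\log N)^{(k-1)/2}$, with $c$ an absolute constant [13]. The real and imaginary parts of $f$ are averages of $\pm1$-valued trees, which proves the case $p=0$.

For general $p$ we use a random restriction $\varrho$, as in [21]. Leave each coordinate $j$ free with probability $1/2$, and otherwise fix it to a sign of mean $2p_j$. Then $\mathbb Ef_\varrho(y)=f(p+y/2)$, so $\partial_Sf(p)=2^k\,\mathbb E\,\partial_Sf_\varrho(0)$. ∎

## 4 Quantum Algorithm for Controller Synthesis

### 4.1 Representation

For patterns $b$ and $c$, prepare $(|0\rangle|b\rangle+|1\rangle|c\rangle)/\sqrt2$. Measure the first qubit in the Hadamard basis, obtaining $\varsigma=\pm1$. Then measure $H$, obtaining $\lambda$. If $\Pi_\lambda$ is the spectral projector, this outcome has probability $\|\Pi_\lambda(b+\varsigma c)\|^2/4$. Hence

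$$c^\top g_Hb=\mathbb E[\varsigma\,g_\lambda]. \tag{5}$$

Averaging samples thus approximates the plant by a small bank of independent oscillators. The following lemma, proved in Appendix A, turns such a model into a controller.

**Lemma 6.** Let $\widehat G$ be tame with $\|G-\widehat G\|_*\lesssim\eta$, where $\eta$ is below a small constant. Let $\widehat Q$ minimize $\|\mathcal T(\widehat G,Q)\|_2$, and put $Q_0(s)=\widehat Q(s+\eta^{2/3}\gamma)$. Then $K=Q_0(I+\widehat G_{22}Q_0)^{-1}$ stabilizes the plant, and $J(K)\le J^*+O(\eta^{2/3})$.

### 4.2 Algorithm Complexity Analysis

> **Algorithm 1: Controller synthesis by spectral sampling**
>
> **Inputs:** the oracle, the patterns, $\tau$, $\delta$, $\varepsilon$.
> **Output:** a controller $K$.
>
> 1. Let $\eta$ be a small constant times $\varepsilon^{3/2}$, and let $r=\lceil\eta^{-2}\rceil$.
> 2. For each entry of $G$, draw $r$ samples $(\varsigma_j,\tilde\lambda_j)$ as in (5). Use phase estimation with precision $\eta\gamma$ and failure probability $\eta$, and clip $\tilde\lambda_j$ to $[1,8D+3]$.
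> 3. Set that entry of $\widehat G$ to $r^{-1}\sum_j\varsigma_jg_{\tilde\lambda_j}$.
> 4. Return the controller of Lemma 6.

*Proof of Theorem 1.* By (3) and (5), each sample has $\|\cdot\|_*$-norm $O(1)$ and bias $O(\eta)$. This is a Hilbert norm, so $\mathbb E\|G-\widehat G\|_*^2\lesssim\eta^2+1/r$. Markov's inequality gives $\|G-\widehat G\|_*\lesssim\eta$ with probability at least $2/3$. The model is tame and has order $O(r)=O(\varepsilon^{-3})$, so Lemma 6 gives correctness.

One phase estimation uses $\widetilde O(1)$ controlled evolutions of total duration $\widetilde O(\tau/\eta)$. By Lemma 4, it costs $\widetilde O((1+\delta\tau)/\eta)$. Multiplying by $r$ proves the bound. ∎

## 5 Lower Bounds for Large-Scale Control

Throughout this section $D\ge2$ and $L=\tau$ is large. We take $H=H_0+V$, where $V$ is diagonal and supported on the sublattice $\Gamma=(4\mathbb Z/L\mathbb Z)^D$.

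### 5.1 From a Controller to a Scattering Amplitude

Write $x^{(j)}$ for the $j$-th coordinate of a site. For $j=1,2$, define

$$\sigma_j(x)=\sqrt{2/n}\,\sin(\pi x^{(j)}/2),\qquad \beta_j(x)=\sqrt{2/n}\,\cos(\pi x^{(j)}/2).$$

These are orthonormal eigenvectors of $H_0$ with eigenvalue $4$. For $\zeta\in(0,\frac12]$, we use the patterns

$$B_2=b=\sqrt{1-\zeta}\,\sigma_1+\sqrt\zeta\,\beta_1,\qquad B_1=C_1=C_2=c=\sqrt{1-\zeta}\,\sigma_2+\sqrt\zeta\,\beta_2. \tag{6}$$

The task is thus to damp one standing wave by pushing on a perpendicular one. Put $\mu=8\gamma$, $\beta=\beta_1$ and

$$\Phi(V)=\beta^\top\left[\big(I-i(H-4I)/\mu\big)^{-1}-I\right]\beta .$$

Note that $|\Phi(V)|\le1$.

**Lemma 7.** For the patterns (6), there is a function of $K$ alone that equals $\Phi(V)+O(\zeta+\gamma)$ whenever $K$ is stabilizing and $J(K)\le J^*+\zeta^4$.

The proof is in Appendix C.

### 5.2 Multiple Scattering

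Let $R=(I-i(H_0-4I)/\mu)^{-1}$ and $W=|R|^{1/2}$. Both are translation invariant, have norm at most $1$, and fix $\beta$. We write $R(x-y)$ for the entries of $R$. This kernel is even.

For a function $\chi$ on $\Lambda$, let $\hat\chi(\xi)=\sum_x\chi(x)e^{-ix\cdot\xi}$ and $\|\chi\|_A=n^{-1}\sum_\xi|\hat\chi(\xi)|$. The next lemma collects all the geometry we need. It is proved in Appendix D.

**Lemma 8.**

(a) $\|R\|_{\ell^2}^2:=\sum_x|R(x)|^2\lesssim1/L$. Consequently $\sum_x|R(x)|\le\sqrt n\,\|R\|_{\ell^2}\lesssim L^{(D-1)/2}$.

(b) Let $Z$ be diagonal and zero off $\Gamma$, with independent $\pm1$ entries of means $p(x)$ on $\Gamma$. For each fixed $j$,
$$\big(\mathbb E\|WZW\|^j\big)^{1/j}\lesssim\max|p|+L^{-1/2}\log L .$$

(c) There is a real even function $\chi$ on $\Lambda$ with
$$\|\chi\|_A\le1,\qquad \max|\chi|\lesssim L^{-(D-1)/2},\qquad \Big|\sum_{x\in\Gamma}R(x)\chi(x)\Big|\gtrsim1 .$$

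Now fix $k\ge1$ and a power of two $d\le\delta/k$. For $z=(z_1,\dots,z_k)$ with $z_j\in\{\pm1\}^\Gamma$, let $Z_j=\mathrm{diag}(z_j)$, extended by zero. Define

$$F(z)=\Big(\frac{id}{\mu}\Big)^k\sum_{\pi\in S_k}\beta^\top Z_{\pi(1)}RZ_{\pi(2)}\cdots RZ_{\pi(k)}\beta,\qquad \rho(z)=\frac d\mu\sum_{j=1}^k\|WZ_jW\|. \tag{7}$$

**Lemma 9.** Suppose a classical (or quantum) algorithm solves Problem 1 for the patterns (6), with $\varepsilon=\zeta^4$, using $T$ queries. Then there is a classical (or quantum) algorithm that makes $O(T\log(1/\zeta))$ queries to $z$ and outputs a point of the unit disc. Its expected output $f(z)$ changes sign under $z_1\mapsto-z_1$ and satisfies

$$|f(z)-F(z)|\lesssim\zeta+\gamma+\rho(z)^{k+1}.$$

*Proof.* Draw uniform signs $t_1,\dots,t_k$ and set $V=d\sum_jt_jZ_j$. Each spring constant depends on at most $k$ bits. Run the given algorithm $O(\log(1/\zeta))$ times and apply Lemma 7 to each output. Take medians of the real and imaginary parts, and project onto the unit disc. The result has mean $\Phi(V)+O(\zeta+\gamma)$. Output it multiplied by $t_1\cdots t_k$. Negating both $z_1$ and $t_1$ shows that $f$ is odd in $z_1$.

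Write $R=WUW$, where $U$ is a unitary function of $H_0$. Then

$$\big(I-i(H-4I)/\mu\big)^{-1}=W\big(U^{-1}-iWVW/\mu\big)^{-1}W .$$

For $j\ge1$, the $j$-th term of the Neumann series contributes $\Phi_j=(i/\mu)^j\beta^\top V(RV)^{j-1}\beta$ to $\Phi(V)$, and $|\Phi_j|\le\rho^j$. We claim that

$$\Big|\Phi(V)-\sum_{j=1}^k\Phi_j\Big|\lesssim\rho^{k+1}.$$

For $\rho\le1/2$ this follows by summing the series. For $\rho>1/2$ it follows from $|\Phi|\le1$.

Multiply by $t_1\cdots t_k$ and average over the signs. Among the terms of degree at most $k$, only those containing each $Z_j$ once survive. Their sum is $F(z)$. ∎

### 5.3 Exponential Separation

*Proof of Theorem 2.* Let $\theta\le1/64$ be a sufficiently small constant, $\zeta=\theta^3$ and $\varepsilon_0=\zeta^4$. Take $d\in(\delta/4,\delta/2]$, and put

$$p_0=\theta\mu/d\le32\theta/(\delta\tau)\le1/2 .$$

We use bits that are conditionally independent, with means at most $p_0$ in absolute value. Since $\delta\sqrt L\log L=o(1)$, Lemmas 8(b) and 9 give, for $k=1,2$,

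$$|\mathbb Ef-\mathbb EF|\lesssim\theta^{k+1}+o(1). \tag{8}$$

**Classical bound.** Take $k=2$. For $t\in[0,1]$, let $X_1,X_2$ be stationary centered jointly Gaussian fields on $\Lambda$. Each has spectral density $|\hat\chi|+1-\|\chi\|_A$, and $\mathbb E[X_1(x)X_2(y)]=t\chi(x-y)$. This is a valid covariance with unit variances. Given the fields, draw independent bits with means

$$p_j(x)=p_0\sin X_j(x),\qquad x\in\Gamma .$$

The hard distribution is $t=1$. There $\mathbb E[z_1(x)z_2(y)]=p_0^2e^{-1}\sinh\chi(x-y)$. Since $\beta=\sqrt{2/n}$ on $\Gamma$,

$$\mathbb EF=-4^{1-D}e^{-1}\theta^2\sum_{x\in\Gamma}R(x)\sinh\chi(x).$$

By Lemma 8(a,c), replacing $\sinh\chi$ by $\chi$ changes the sum by $o(1)$, so $|\mathbb EF|\gtrsim\theta^2$. For small $\theta$, (8) gives $|\mathbb Ef|\gtrsim\theta^2$.

At $t=0$ we have $\mathbb Ef=0$, because the fields are independent and $f$ is odd in $z_1$. Multilinearity gives $\mathbb Ef(z)=\mathbb Ef(p)$. The Gaussian interpolation formula then gives

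$$\frac{d}{dt}\mathbb Ef(p)=p_0^2\sum_{x,y\in\Gamma}\chi(x-y)\,\mathbb E\big[\cos X_1(x)\cos X_2(y)\,\partial_{1,x}\partial_{2,y}f(p)\big].$$

By Lemma 5, this is $O(p_0^2L^{-(D-1)/2}T\log L)$. Integrating over $t$ yields $T\gtrsim(\delta\tau)^2L^{(D-1)/2}/\log L$.

**Quantum bound.** Take $k=1$ and independent bits with common mean $p$. By the polynomial method [22], $P(p)=\mathbb Ef$ is a polynomial of degree $O(T)$. It is bounded by $1$ on $[-1,1]$, and $P(0)=0$. At $p=p_0$ we have $\mathbb EF=2i\,4^{-D}\theta$, so (8) gives $|P(p_0)|\gtrsim\theta$. Bernstein's inequality gives $|P'|\lesssim T$ on $[0,\frac12]$. Hence $T\gtrsim\delta\tau$. ∎

### 5.4 Near-Maximal Classical Complexity

Fix $k\ge2$. Choose the power of two $d$ so that

$$\theta:=\frac{d}{\mu\sqrt L}\in\left[\tfrac12(\log L)^{-k-2},\ (\log L)^{-k-2}\right].$$

Then $kd\le L^{-1/2}\le\delta$ for large $L$.

By Lemma 8(a,c) and Cauchy–Schwarz, $\|\chi\|_{\ell^2(\Gamma)}=\Theta(\sqrt L)$. Therefore the function $M=\chi/\|\chi\|_{\ell^2(\Gamma)}$ on $\Gamma$ satisfies

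$$\max|M|\lesssim L^{-D/2},\qquad \Big|\sum_{x\in\Gamma}R(x)M(x)\Big|\gtrsim L^{-1/2}. \tag{9}$$

**Definition 2 (Scattering chain).** Let $X_1,\dots,X_{k-1}\in\mathbb R^\Gamma$ be independent standard Gaussian vectors, and put $Y_j(y)=\sum_{x\in\Gamma}M(y-x)X_j(x)$. Given these, draw independent bits $z_j(x)$ whose means are, site by site,

$$p_1=\tfrac12\operatorname{sgn}X_1,\qquad p_j=\tfrac12\sin(Y_{j-1})\operatorname{sgn}X_j\quad(1<j<k),\qquad p_k=\frac{\sin Y_{k-1}}{2\sqrt L}.$$

We first show that the chain transmits a wave.

**Lemma 10.** For the scattering chain, $|\mathbb EF|\gtrsim\theta^k$ and $\mathbb E\rho^{k+1}\lesssim(\theta\log L)^{k+1}$.

*Proof.* For $j<k$, the block $z_j$ on its own is uniformly distributed, because of the factor $\operatorname{sgn}X_j$. The last block has conditional means at most $L^{-1/2}$. Lemma 8(b) now gives the bound on $\rho$.

The vectors $X_j$ are independent, so

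$$\mathbb E\prod_{j=1}^kz_j(x_j)=2^{-k}L^{-1/2}\prod_{j=1}^{k-1}N(x_{j+1}-x_j),$$

where $N(x)=\mathbb E[\operatorname{sgn}X_1(0)\sin Y_1(x)]$. With $X$ a standard normal variable,

$$N(x)=e^{-(1-M(x)^2)/2}\,\mathbb E\sin(M(x)|X|)=\sqrt{2/(\pi e)}\,M(x)+O(|M(x)|^3).$$

Thus $N$ is even and, by Lemma 8(a), also satisfies (9). Substituting in (7),

$$\mathbb EF=2\,(i\theta/2)^kL^{(k-1)/2}\sum_{\pi\in S_k}I_\pi,$$

$$I_\pi=\frac1n\sum_{x_1,\dots,x_k\in\Gamma}\ \prod_{j=1}^{k-1}N(x_{j+1}-x_j)\,R(x_{\pi(j+1)}-x_{\pi(j)}).$$

For the identity and the reversal, $I_\pi=4^{-D}\big(\sum_{x\in\Gamma}R(x)N(x)\big)^{k-1}$. These two terms are equal and have modulus $\gtrsim L^{-(k-1)/2}$.

For any other $\pi$, the path $\pi(1),\dots,\pi(k)$ has an edge $\{a,a'\}$ with $|a-a'|\ge2$. No factor $N$ joins $x_a$ to $x_{a'}$. With the other variables fixed, the sum over these two therefore has the form $\phi^\top R\phi'$, and it is at most $\|\phi\|\,\|\phi'\|$ in modulus.

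Now bound every factor $N$ by $\max|N|$, and put $\ell=\sqrt n\,\|R\|_{\ell^2}$. Deleting the edge $\{a,a'\}$ splits the path into two pieces.

- A piece with no edges contributes at most $\sqrt n$, from the vector norm.
- A piece with $e\ge1$ edges contributes $\|R\|_{\ell^2}$ from the vector norm, and at most $n\ell^{e-1}$ from summing over its other variables. The product is $\sqrt n\,\ell^e$.

The two pieces have $k-2$ edges in total. Hence

$$|I_\pi|\le\ell^{k-2}\max|N|^{k-1}\lesssim L^{-(k-1)/2}\,L^{-(D-1)/2}.$$

These terms are negligible, so $|\mathbb EF|\gtrsim\theta^k$. ∎

Next we show that classical algorithms barely detect the chain.

**Lemma 11.** Let $f$ be the expected output of a randomized $T'$-query algorithm with outputs in the unit disc, and suppose $f$ is odd in $z_1$. For the scattering chain,

$$|\mathbb Ef(z)|\lesssim L^{-1/2}\max|M|^{k-1}(T'\log L)^{k/2}.$$

*Proof.* For a standard normal $X$ and a smooth function $h$ with bounded derivative,

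$$\mathbb E[\operatorname{sgn}(X)h(X)]=\mathbb E[\Psi(X)h'(X)],\qquad \Psi(t)=e^{t^2/2}\int_{|t|}^\infty e^{-u^2/2}\,du\le\sqrt{\pi/2}. \tag{10}$$

This is ordinary integration by parts.

Put $p^s=(sp_1,p_2,\dots,p_k)$. Oddness gives $f(p^0)=0$, so

$$\mathbb Ef(z)=\mathbb Ef(p)=\frac12\int_0^1\sum_{x_1}\mathbb E\big[\operatorname{sgn}X_1(x_1)\,\partial_{1,x_1}f(p^s)\big]\,ds .$$

We apply (10) successively to $X_1(x_1),\dots,X_{k-1}(x_{k-1})$. At step $j$, the integrand is the product of three factors: the sign of $X_j(x_j)$, a weight depending only on $X_1,\dots,X_{j-1}$, and

$$h=\partial_{1,x_1}\cdots\partial_{j,x_j}f(p^s).$$

Because $f$ is multilinear, $h$ does not involve $p_j(x_j)$. It therefore depends on $X_j(x_j)$ only through $Y_j$, which occurs only in $p_{j+1}$. For $j<k-1$,

$$\frac{\partial h}{\partial X_j(x_j)}=\frac12\sum_{x_{j+1}}M(x_{j+1}-x_j)\cos Y_j(x_{j+1})\,\operatorname{sgn}X_{j+1}(x_{j+1})\,\partial_{j+1,x_{j+1}}h .$$

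This supplies the sign needed at the next step. For $j=k-1$, the sign is replaced by $L^{-1/2}$. We arrive at

$$\mathbb Ef=\frac{2^{-k}}{\sqrt L}\int_0^1\mathbb E\sum_{x_1,\dots,x_k}\Big[\prod_{j=1}^{k-1}M(x_{j+1}-x_j)\,\Psi(X_j(x_j))\cos Y_j(x_{j+1})\Big]\,\partial_{1,x_1}\cdots\partial_{k,x_k}f(p^s)\,ds .$$

The bracket is $O(\max|M|^{k-1})$. All the derivatives are taken at the same point $p^s$, whose entries lie in $[-\frac12,\frac12]$. Apply Lemma 5 inside the expectation. ∎

*Proof of Theorem 3.* Put $\zeta=\varepsilon^{1/4}=O(\theta^{k+1})$, and let $f$ come from Lemma 9. Since $(\theta\log L)^{k+1}\le\theta^k/\log L$, Lemmas 9 and 10 give $|\mathbb Ef|\gtrsim\theta^k$.

Lemma 11 and (9), with $T'=O(T\log(1/\zeta))$, then give

$$(T'\log L)^{k/2}\gtrsim\theta^kL^{(1+D(k-1))/2}.$$

Hence $T=\widetilde\Omega(L^{D-(D-1)/k})$. The upper bound is proved in Appendix B. ∎

## 6 Conclusion and Future Work

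In the oracle model, quantum computers have a provable end-to-end advantage for output-feedback control of nearest-neighbor mechanical lattices. In every dimension $D\ge2$, the advantage is exponential at disorder $1/\tau$. At disorder $\tau^{-1/2}$ it approaches the power $2D$, and both the quantum and the classical query exponents are essentially tight.

**Limitations and Future Work.** The lower bounds are worst-case statements. They use planted correlations and spatially extended patterns, and they say nothing about typical random lattices or point actuators. Our cost model charges nothing for building the oracle, and we do not prove hardness for lattices described by explicit small circuits. Theorem 3 requires inverse-polylogarithmic accuracy, and we have not optimized the powers of $1/\varepsilon$. The exact classical exponent for $1/\tau\le\delta\ll\tau^{-1/2}$ remains open.

# Appendices

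## A Proof of Lemma 6

The matrix $Q$ is a block of $\mathcal T(G,Q)$, and $\|\mathcal T(G,0)\|_2=O(1)$ for every tame $G$. Hence the optimal parameters $Q^*$ for $G$ and $\widehat Q$ for $\widehat G$ have $\|\cdot\|_2$-norm $O(1)$.

For tame $G,G'$ and parameters $Q,Q'$ of norm $O(1)$, formula (4) gives

$$\|\mathcal T(G,Q)-\mathcal T(G',Q')\|_2\lesssim\|G-G'\|_*+\|Q-Q'\|_2. \tag{11}$$

In particular, $\|\mathcal T(\widehat G,\widehat Q)\|_2\le\|\mathcal T(\widehat G,Q^*)\|_2\le\sqrt{J^*}+O(\eta)$.

Put $a=\eta^{2/3}$ and $G_0(s)=\widehat G(s+a\gamma)$. The shift multiplies impulse responses by $e^{-a\gamma t}$. Consequently $G_0$ is tame, and

$$\|G_0-\widehat G\|_*\lesssim a,\qquad \|\mathcal T(G_0,Q_0)\|_2\le\|\mathcal T(\widehat G,\widehat Q)\|_2,\qquad \|Q_0\|_\infty\le\|\widehat Q\|_2/\sqrt{2a}.$$

The last bound is Cauchy–Schwarz.

On the true plant, the Youla parameter of $K$ is $Q=Q_0(I-E)^{-1}$, where $E=(G_{22}-\widehat G_{22})Q_0$. We have $\|E\|_\infty\lesssim\eta/\sqrt a=a$. By the small-gain theorem $Q$ is stable, and $\|Q-Q_0\|_2\lesssim a$.

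Applying (11) once more gives $\|\mathcal T(G,Q)\|_2\le\sqrt{J^*}+O(a)$. Squaring, with $J^*=O(1)$, proves the lemma. ∎

## B The classical upper bound in Theorem 3

Take $\eta$ as in Algorithm 1, and let $t_0=2\tau\log(1/\eta)$. The function $g_\lambda[t]$ is the $(2,2)$ entry of

$$2\gamma\exp\left(t\begin{pmatrix}0&1\\-\lambda&-2\gamma\end{pmatrix}\right).$$

Truncate the Taylor series at a sufficiently large constant times $t_0$, and set the result to zero for $t>t_0$. This gives $P_\lambda[t]$, a polynomial of degree $O(t_0)$ in $\lambda$, with $\|P_\lambda-g_\lambda\|_*\lesssim\eta$ on $[1,8D+3]$.

For patterns $b,c$, draw a site $x$ with probability $c_x^2$ and form $(P_Hb)_x/c_x$. This uses only the $O(t_0^D)$ springs within distance $O(t_0)$ of $x$. Its mean is $c^\top P_Hb$. Its second moment in $\|\cdot\|_*$ is at most

$$\sum_x\|(P_Hb)_x\|_*^2\le\max_\lambda\|P_\lambda\|_*^2=O(1).$$

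Averaging $\lceil\eta^{-2}\rceil$ samples per entry estimates $G$ to error $O(\eta)$ with probability at least $2/3$.

Without further queries, choose a tame $\widehat G$ whose distance to this estimate is within $\eta$ of the least possible. Since $G$ is tame, $\|G-\widehat G\|_*\lesssim\eta$, and Lemma 6 applies. The total is $\widetilde O(\tau^D\varepsilon^{-3})$ queries. ∎

## C Proof of Lemma 7

**The plant.** The vectors $\sigma_1$, $\sigma_2$ and $\beta_1-\beta_2$ vanish on $\Gamma$. They are therefore eigenvectors of $H$ with eigenvalue $4$. Put $g=g_4$ and $\Delta=\beta^\top(g_H-gI)\beta$, so that $\|\Delta\|_\infty\le2$. Then

$$G_c:=G_{11}=G_{21}=g+\zeta\Delta,\qquad G_b:=G_{12}=G_{22}=\zeta\Delta .$$

By (3), $\|G_c\|_2$, $\|G_c\|_\infty$ and $\|G_b\|_\infty$ are at most $1$.

Write $\langle F_1,F_2\rangle=\frac\tau{2\pi}\int\overline{F_1(i\omega)}F_2(i\omega)\,d\omega$. This is real for all the functions below. Formula (4) becomes

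$$J=\|G_c\|_2^2+2\langle|G_c|^2,G_bQ\rangle+\langle\varpi Q,Q\rangle,\qquad \varpi=(1+|G_b|^2)(1+|G_c|^2)\in[1,4].$$

**Approximate optimality.** Let $Q$ be the Youla parameter of $K$. Comparison with the zero controller gives $\|Q\|_2^2\le4\zeta\|Q\|_2+\zeta^4$. Hence $\|Q\|_2\lesssim\zeta$.

Let $h$ be $g(s)$ or $2g(s)/s$. Both are stable and strictly proper, with $\|h\|_2=1$ and $\|h\|_\infty\le4$. For every real $t$, the parameter $Q+th$ lowers the cost by at most $\zeta^4$. Minimizing over $t$ gives

$$\big|\langle|G_c|^2,G_bh\rangle+\langle\varpi Q,h\rangle\big|\le2\zeta^2 .$$

On the imaginary axis, $\big||G_c|^2-|g|^2\big|\le2\zeta(|G_c|+|g|)$ and $\varpi=1+|g|^2+O(\zeta)$. Therefore

$$\zeta\,\langle|g|^2,\Delta h\rangle+\langle(1+|g|^2)Q,h\rangle=O(\zeta^2). \tag{12}$$

**Removing the unknown plant from $Q$.** On the imaginary axis, let $K^\flat=K$ where $|K|\le1$, and let $K^\flat=0$ elsewhere. Recall that $K=Q/(1+G_bQ)$.

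Where $|Q|\le1/2$, we have $|K|\le1$ and $|K-Q|\le2|Q|^2$. Elsewhere, $|K^\flat-Q|\le1+|Q|\le6|Q|^2$. Replacing $Q$ by $K^\flat$ in (12) thus costs $O(\|Q\|_2^2)=O(\zeta^2)$. We obtain

$$\langle|g|^2,\Delta h\rangle=-\zeta^{-1}\langle(1+|g|^2)K^\flat,h\rangle+O(\zeta). \tag{13}$$

The main term on the right depends only on $K$.

**Evaluating the left side.** Let $s_0=\gamma+i\nu$ with $\nu=\sqrt{4-\gamma^2}$. The poles of $g(s)g(-s)$ in the right half-plane are $s_0$ and $\bar s_0$. Also $s_0^2+2\gamma s_0+4=4\gamma s_0$, so $g(s_0)=1/2$. The residue theorem gives

$$\langle|g|^2,\Delta h\rangle=\operatorname{Re}\Big[\frac{s_0}{i\nu}\Delta(s_0)h(s_0)\Big]=\operatorname{Re}[\Delta(s_0)h(s_0)]+O(\gamma).$$

The two choices of $h$ have $h(s_0)=1/2$ and $h(s_0)=-i/2+O(\gamma)$. So (13) determines both the real and the imaginary part of $\Delta(s_0)$ to within $O(\zeta+\gamma)$.

Finally, $2g_\lambda(s_0)=\big(1+(\lambda-4)/(4\gamma s_0)\big)^{-1}$ and $4\gamma s_0=i\mu(1+O(\gamma))$. This differs from $(1-i(\lambda-4)/\mu)^{-1}$ by $O(\gamma)$, uniformly in real $\lambda$. Hence $2\Delta(s_0)=\Phi(V)+O(\gamma)$. ∎

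## D Proof of Lemma 8

The eigenvalues of $H_0$ are $\lambda(\xi)=2+\sum_j(2-2\cos\xi_j)$, for $\xi\in(2\pi/L)\Lambda$.

Consider the surface $\lambda(\xi)=4$ in the continuous torus. On it $\sum_j(1-\cos\xi_j)=1$, so every $\cos\xi_j$ is nonnegative and $\nabla\lambda\ne0$. The Hessian $2\,\mathrm{diag}(\cos\xi_j)$ is positive definite unless one coordinate is $\pm\pi/2$ and the others vanish. At those points it is positive definite on the tangent space. The surface thus has nonzero Gaussian curvature everywhere. By compactness, the same holds uniformly for nearby level sets.

**Part (a).** Since $4$ is a regular value, the set $\{|\lambda-4|\le t\}$ has volume $O(t)$. The function $\lambda$ varies by $O(1/L)$ on each grid cell. Hence, for $t\ge1/L$, the fraction of eigenvalues within $t$ of $4$ is $O(t)$.

We have $|\hat R(\xi)|\le\min\{1,\mu/|\lambda(\xi)-4|\}$ and $\mu=8/L$. Summing over dyadic values of $t$ gives

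$$\frac1n\sum_\xi|\hat R(\xi)|^2\lesssim\frac1L,\qquad \frac1n\sum_\xi|\hat R(\xi)|\lesssim\frac{\log L}L. \tag{14}$$

The first bound and Parseval's identity prove (a).

**Part (b).** The mean of $WZW$ has norm at most $\max|p|$. The remainder is $\sum_{x\in\Gamma}(Z_{xx}-p(x))w_xw_x^\top$, where $w_x=We_x$. By (14), $\|w_x\|^2\lesssim L^{-1}\log L$. Also $\sum_xw_xw_x^\top\preceq I$. Therefore

$$v:=\Big\|\sum_{x\in\Gamma}(2w_xw_x^\top)^2\Big\|\lesssim L^{-1}\log L .$$

By the matrix Hoeffding inequality [23, Theorem 1.3], the remainder has norm above $t$ with probability at most $2ne^{-t^2/(8v)}$. Integrating this tail proves (b).

**Part (c).** Fix a nonzero smooth function $\varphi\ge0$ supported in $(-1,1)$. For $x\in\mathbb Z^D$, put

$$S_\infty(x)=\frac L{(2\pi)^D}\int_{[-\pi,\pi]^D}\varphi\big(L(\lambda(\xi)-4)\big)\,e^{ix\cdot\xi}\,d\xi .$$

By the coarea formula, this is an average of Fourier transforms of smooth measures on level sets near $\lambda=4$, and $S_\infty(0)=\Theta(1)$. On a compact hypersurface with nonzero Gaussian curvature, such a transform is $O((1+|x|)^{-(D-1)/2})$ [24, Chapter VIII, §3]. The bound is uniform over our family of level sets.

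Integrating by parts $D+1$ times in one coordinate of $\xi$ produces integrals of the same kind, with prefactors at most $L^{D+1}$. Hence

$$|S_\infty(x)|\lesssim(1+|x|)^{-(D-1)/2}(1+|x|/L)^{-D-1}.$$

Let $S(x)=\sum_{j\in\mathbb Z^D}S_\infty(x+Lj)$, which is a real even function on $\Lambda$. Poisson summation gives $\hat S(\xi)=L\varphi(L(\lambda(\xi)-4))\ge0$. With $|x|$ now the distance to $0$ in $\Lambda$,

$$|S(x)|\lesssim(1+|x|)^{-(D-1)/2},\qquad \|S\|_A=S(0)=S_\infty(0)+o(1).$$

Put $P(x)=\operatorname{Re}R(x)$. Its transform is $\hat P=(1+(\lambda-4)^2/\mu^2)^{-1}$. This is positive everywhere and at least $1/2$ on the support of $\hat S$. The pointwise product $PS$ therefore has a nonnegative transform. Its sum over $\Gamma$ is the average of that transform over the $4^D$ frequencies in $\{0,\frac\pi2,\pi,\frac{3\pi}2\}^D$. Keeping only frequency zero,

$$\sum_{x\in\Gamma}P(x)S(x)\ge4^{-D}\sum_{x\in\Lambda}P(x)S(x)\ge4^{-D}S(0)/2\gtrsim1. \tag{15}$$

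Short distances contribute little to (15). For $a\ge1/L$, part (a) and Cauchy–Schwarz give

$$\sum_{|x|\le aL}|P(x)S(x)|\lesssim L^{-1/2}(aL)^{1/2}=\sqrt a .$$

Fix a constant $a$ so small that this is at most half the lower bound in (15).

Choose a smooth even function $\psi:\mathbb R^D/\mathbb Z^D\to[0,1]$ that vanishes within distance $a/2$ of $0$ and equals $1$ beyond distance $a$. Put $\chi_0(x)=\psi(x/L)S(x)$. Then

$$\max|\chi_0|\lesssim L^{-(D-1)/2},\qquad \sum_{x\in\Gamma}P(x)\chi_0(x)\gtrsim1 .$$

The Fourier series of $\psi$ converges absolutely, so $\|\chi_0\|_A\lesssim\|S\|_A\lesssim1$. Dividing $\chi_0$ by a constant gives the required $\chi$. ∎
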